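# Causal Discovery with Feedback and Hidden Confounders at the Optimal Rate via Exponential Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear causal models with feedback loops and hidden confounders are usually fitted by non-convex likelihood maximization on interventional data. Whether they can be learned efficiently from observations alone has remained open. We answer this question for sparse additive noise models on $d$ variables with bounded contractive mechanisms and correlated Gaussian noise. When the mechanisms come from any fixed finite dictionary, a polynomial-time algorithm estimates them to accuracy $\varepsilon$ from $O(\varepsilon^{-2}\log d)$ samples, which is optimal. Without a dictionary, the sample complexity is $e^{\Theta(1/\varepsilon^2)}\log d$ for additive mechanisms and for bow-free models. The guarantees require no faithfulness, genericity or minimum edge strength.

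## 1 Introduction

Regulatory networks and markets contain feedback, and they are rarely measured in full. A method for learning such systems from observational data faces two obstacles. The first is statistical. Under feedback or hidden confounding, the parents of a variable depend on its noise, so regression is biased even when the graph is known.

The second is computational. Efficient methods for nonlinear models find a topological order one node at a time [8, 17], and a cyclic graph has no such order.

Mooij et al. [13] showed that nonlinearity helps with the first obstacle: the graph of a *bivariate* cyclic model with independent additive Gaussian noise is generically identifiable. The standard multivariate theory excludes both feedback and hidden variables [14, 16], and recent nonlinear methods that allow them rely on interventions [19, 20]. This leaves a basic question: **can a large nonlinear system with feedback and hidden confounders be learned from observations in polynomial time, and from how many samples?**

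**Contributions.** For bounded contractive mechanisms and Gaussian noise, we prove the following.

- For every fixed dictionary and in-degree bound, $O(\varepsilon^{-2}\log d)$ observations and polynomial time suffice (Theorem 1). Cycles may overlap and every pair of variables may be confounded. To our knowledge, this is the first finite-sample guarantee for learning nonlinear cyclic mechanisms from observational data, even for two variables.
- Without a dictionary, $e^{O(1/\varepsilon^2)}\log d$ observations suffice if the mechanisms are additive or if no edge is itself confounded (Theorem 2).
- Both bounds are optimal in $d$ and $\varepsilon$, the second up to the constant in the exponent (Theorem 3).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the largest absolute entry of a vector, matrix or array. Lipschitz constants refer to this norm unless stated otherwise. For $S\subseteq[d]$, $x_S$ is the subvector on $S$. For $y\in\mathbb R^S$ and $A\subseteq S$, the vector $y^A\in\mathbb R^d$ equals $y$ on $A$ and zero elsewhere.

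### 2.1 Structural Causal Model

We observe i.i.d. copies of the solution $X$ of

$$X_i=f_i(X)+U_i,\quad i\in[d],\qquad U\sim\mathcal N(\mu,\Sigma).\tag{1}$$

The parent set $\mathrm{pa}(i)\subseteq[d]\setminus\{i\}$ consists of the coordinates on which $f_i$ depends, and $|\mathrm{pa}(i)|\le s$, where $s\ge1$. Directed cycles are allowed. Off-diagonal entries of $\Sigma$ represent hidden confounders. We absorb intercepts into $\mu$, so that $f(0)=0$. The graph, $f$, $\mu$ and $\Sigma$ are all unknown.

### 2.2 Tilts and Mixed Differences

We use three standard tools. First, exponentially reweighting a Gaussian shifts its mean. For measurable $G\ge0$,

$$\mathbb E\big[e^{z\cdot U}G(U)\big]=e^{z\cdot\mu+z^\top\Sigma z/2}\;\mathbb E\,G(U+\Sigma z).\tag{2}$$

Second, call a function *anchored* if it vanishes whenever one of its arguments is zero. Let $W=\sum_{S'}W_{S'}$, where $W_{S'}$ is an anchored function of $x_{S'}$. If $c_S=0$, then

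$$\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,W(c+y^A)=\sum_{S'\supseteq S}W_{S'}(c+y^S).\tag{3}$$

Indeed, if $S\not\subseteq S'$, the terms of $W_{S'}$ cancel in pairs. If $S\subseteq S'$, every term with $A\ne S$ has a zero argument.

Third, $\widehat{\mathbb E}$ denotes the median of $\lceil8\log(1/\delta)\rceil$ independent block means. With blocks of size $m$ and variance $\sigma^2$, its error is at most $2\sigma/\sqrt m$ with probability at least $1-\delta$ [12].

## 3 Learning Feedback Models from the Likelihood

For a contractive $f$, the density of $X$ is

$$p(x)=\mathcal N\big(x-f(x);\mu,\Sigma\big)\,\big|\det(I-\nabla f(x))\big|.$$

On an acyclic graph with diagonal $\Sigma$, the determinant is one and the likelihood splits into regressions. In that setting, NPVAR [8] finds an order in polynomial time when the residual variances are equal.

With feedback, the determinant couples the equations. Mooij et al. [13] and NODAGS-Flow [19] optimize the resulting objective numerically. DCCD-CONF [20] adds correlated Gaussian noise. Its guarantee assumes faithfulness, concerns the exact maximizer of a population score, and identifies an interventional Markov equivalence class. Hütter and Rigollet [11] obtain estimation rates for linear cyclic models with interventions.

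**Table 1.** Settings and guarantees of the closest methods.

| | [8] | [11] | [13] | [19] | [20] | Theorem 1 |
|---|---|---|---|---|---|---|
| Nonlinear mechanisms | ✓ | ✗ | ✓ | ✓ | ✓ | ✓ |
| Feedback | ✗ | ✓ | ✓ | ✓ | ✓ | ✓ |
| Hidden confounders | ✗ | ✗ | ✗ | ✗ | ✓ | ✓ |
| Designed for observations alone | ✓ | ✗ | ✓ | ✗ | ✗ | ✓ |
| Finite-sample guarantee | ✓ | ✓ | ✗ | ✗ | ✗ | ✓ |

Some restriction on $f$ is necessary. Equation (1) must determine $X$. Linear mechanisms must also be excluded, since a linear Gaussian model has the same law as a model with $f=0$ and different noise. Contraction handles the first requirement and boundedness the second. Fix $B>0$, $\kappa\in(0,1)$ and $\Lambda\ge2$.

**Condition 1 (Bounded stable mechanisms).** We have $\|f(x)\|\le B$ for all $x$. For some unknown weights $w\in[1,\Lambda]^d$, the map $f$ is $\kappa$-Lipschitz in the norm $\|x\|_w=\max_k|x_k|/w_k$.

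**Condition 2 (Non-degenerate noise).** We have $\|\mu\|\le B$, $\max_i\Sigma_{ii}\le\Lambda$ and $\Sigma\succeq\Lambda^{-1}I$.

The weights allow individual edges to be strong. For a two-cycle, a suitable $\Lambda$ exists whenever the product of the two Lipschitz constants is below one. Out-degrees and the largest eigenvalue of $\Sigma$ may grow with $d$.

## 4 Causal Discovery via Exponential Tilting

A *dictionary* consists of finite sets $\mathcal D_1,\dots,\mathcal D_s$, not all empty. Each $\mathcal D_\ell$ is a linearly independent set of bounded, Lipschitz, anchored functions on $\mathbb R^\ell$.

**Condition 3 (Finite dictionary).** For a known dictionary,

$$f_i=\sum_{\emptyset\ne S\subseteq\mathrm{pa}(i)}f_{i,S},\qquad f_{i,S}(x)=\sum_{\phi\in\mathcal D_{|S|}}\theta_{i,S,\phi}\,\phi(x_S).$$

We set all other coefficients to zero and write $f=f^\theta$.

Anchoring loses no generality. By Möbius inversion, any function is the sum of its mixed differences at $c=0$, and these are anchored. Condition 3 therefore covers every fixed finite-dimensional space of bounded Lipschitz functions of the parents, such as sigmoid features, radial basis functions, B-splines or Fourier features.

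Throughout, *constants* depend only on $s,B,\kappa,\Lambda$ and the dictionary, or on the window $R$ in Section 4.2. Running times count real arithmetic operations and evaluations of $\exp$, $\log$ and dictionary functions.

### 4.1 Learning at the Parametric Rate

**Theorem 1.** *There are a constant $C$ and an algorithm with the following property. Let $d\ge2$ and $\varepsilon,\delta\in(0,\frac12)$, and suppose Conditions 1–3 hold. From $N=\lceil C\varepsilon^{-2}\log(d/\delta)\rceil$ observations, in time $Cd^{O(s^2)}N\log(1/\varepsilon)$, the algorithm returns $\hat\theta$ and $\hat\Sigma$ such that, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta\|\le\varepsilon,\qquad\operatorname{supp}\hat\theta\subseteq\operatorname{supp}\theta,\qquad\|\hat\Sigma-\Sigma\|\le\varepsilon.$$

The proof is in Appendix A.1. To see the idea, let $h$ be a current estimate of $f$, with residual $\hat U=X-h(X)$. Reweight the data by $e^{tv\cdot\hat U}$ and measure the mass of a small box around a point $u$. By (2), this mass is approximately proportional to

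$$e^{t\,v\cdot(f-h)(u)}\times\Pr\big(\text{the system with noise }U+t\Sigma v\text{ lands in the box}\big).$$

The first factor amplifies the estimation error by $t$. The second contains the effects of feedback and confounding. We estimate it by computing counterfactuals under $h$. The error of this estimate is proportional to $f-h$, but it does not grow with $t$ or $d$. Taking logarithms and dividing by a large *constant* $t$ therefore reveals $f-h$ up to a small fraction of its own size. Repeating the correction gives geometric convergence from $h=0$.

To state the algorithm, use linear independence to choose sets $\Gamma_\ell\subset\mathbb R^\ell$ for which the square matrices $H_\ell=(\phi(y))_{y\in\Gamma_\ell,\phi\in\mathcal D_\ell}$ are invertible. Levels with $\mathcal D_\ell=\emptyset$ are skipped. Put

$$q=s(s+1),\qquad g_{F,u}(x)=\big(1-\|x_F-u_F\|/\eta\big)_+.$$

The constants $t,\eta,c_0,\beta_\ell,r_0,\rho$ are fixed in Appendix A.1.

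> **Algorithm 1: One round of tilted correction**
>
> **Input:** coefficients $\vartheta$, an error bound $r$, and two fresh batches of data. Write $h=f^\vartheta$ and $\hat U=X-h(X)$.
>
> 1. On the first batch, let $\hat K(z)=\log\widehat{\mathbb E}\,e^{tz\cdot\hat U}$ and
> $$\hat\Sigma_{jk}=t^{-2}\big(\hat K(e_j+e_k)-\hat K(e_j)-\hat K(e_k)\big).$$
>
> For $\ell=s,\dots,1$, each $i$, and each $S\subseteq[d]\setminus\{i\}$ of size $\ell$:
>
> 2. Set $v_i=1$, $v_S=-\hat\Sigma_{SS}^{-1}\hat\Sigma_{Si}$, and $v_j=0$ elsewhere. Put $c=t\hat\Sigma v$.
> 3. For each $X$ in the second batch, iterate $Y\leftarrow h(Y)+\hat U+c$ from $Y=X+c$ until $\|Y-h(Y)-\hat U-c\|\le r$.
> 4. For each $u=c+y^A$ with $y\in\Gamma_\ell$ and $A\subseteq S$, compute on the second batch
> $$T_F(u)=\frac1t\log\frac{\widehat{\mathbb E}\,[e^{tv\cdot\hat U}g_{F,u}(X)]}{\max\{\widehat{\mathbb E}\,g_{F,u}(Y),\,c_0\eta^{|F|}\}},\qquad T(u)=\max_{F_1}\min_{F_2}T_{F_1\cup F_2}(u).$$
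> Here $F_1,F_2$ range over nonempty subsets of $[d]$ of size at most $q$.
> 5. Let $h^+_{j,S'}$ be the components already updated in this round. For $y\in\Gamma_\ell$, put
> $$D(y)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}T(c+y^A)-\sum_jv_j\sum_{S'\supsetneq S}(h^+_{j,S'}-h_{j,S'})(c+y^S).$$
> Obtain $\vartheta^+_{i,S}$ from $\vartheta_{i,S}+H_\ell^{-1}D$ by zeroing the entries of absolute value at most $\beta_\ell r$.
>
> **Output:** $\vartheta^+$ and $\hat\Sigma$.

The full algorithm starts at $(\vartheta,r)=(0,r_0)$ and replaces $(\vartheta,r)$ by $(\vartheta^+,\rho r)$ after each round. It stops after the first round whose input has $r\le\varepsilon$.

Given an observation $x$ and an intervention $\mathrm{do}(X_I=z)$, the *counterfactual* [15] is the solution $x'$ of $x'_I=z$ and $x'_j=f_j(x')+x_j-f_j(x)$ for $j\notin I$.

**Corollary 1.** *On the success event in the proof of Theorem 1, the estimated graph has no false edges. It is the true graph if every edge $k\to i$ has a coefficient $|\theta_{i,S,\phi}|>\varepsilon$ with $k\in S$. Whatever the edge strengths, counterfactuals computed from $f^{\hat\theta}$ have error $O(\varepsilon)$ in every coordinate, uniformly over $x$, $I$ and $z$.*

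### 4.2 Learning without a Dictionary

Call the model *additive* if $f_i(x)=\sum_kf_{ik}(x_k)$ with $f_{ik}(0)=0$. Call it *bow-free* if $\Sigma_{ik}=0$ whenever $k\in\mathrm{pa}(i)$. Additive models allow arbitrary confounding. Bow-free models allow arbitrary interactions and include all models with independent noise. Both classes allow cycles, including two-cycles. For a fixed $R\ge1$, define

$$\mathcal L(\hat f,f)=\sup_{\|x\|\le R}\|\hat f(x)-f(x)\|.$$

**Theorem 2.** *Assume Conditions 1 and 2, and let $d\ge2$ and $\varepsilon,\delta\in(0,\frac12)$. For each of these two classes, there is an estimator that uses $N=\lceil e^{C/\varepsilon^2}\log(d/\delta)\rceil$ observations and achieves $\mathcal L(\hat f,f)\le\varepsilon$ with probability at least $1-\delta$. It can be computed and evaluated in time $d^{O(s^2)}\mathrm{poly}(N)$.*

## 5 Optimality of the Rates

**Theorem 3.** *There are constants $c_1,\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and $d\ge2s+16$.*

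*(a) An estimator achieving $\|\hat\theta-\theta\|\le\varepsilon$ with probability $2/3$ on all models satisfying Conditions 1–3 needs $N\ge c_1\varepsilon^{-2}\log d$. This holds even for acyclic models with $\Sigma=I$.*

*(b) An estimator achieving $\mathcal L(\hat f,f)\le\varepsilon$ with probability $2/3$ on all models satisfying Conditions 1 and 2 needs $N\ge e^{c_1/\varepsilon^2}\log d$. This holds even for additive models with independent noise.*

Thus, for a fixed dictionary, feedback and confounding together cost only a constant factor in samples. Part (b) shows that this constant cannot be uniform over dictionaries.

## 6 Limitations and Conclusion

We have determined the sample complexity, in $d$ and $\varepsilon$, of learning sparse nonlinear feedback models under the stated conditions, and attained it in polynomial time.

The algorithm is not practical as stated, and we report no experiments. The constant produced by our proof is at least doubly exponential in $s$. Gaussian noise is essential to (2), and boundedness excludes mechanisms such as ReLU networks. For models without a dictionary that have both interactions and confounded edges, Theorem 3(b) applies, but we have no matching upper bound.

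## A Proofs

The letter $C$ denotes a constant that may change between occurrences. It never depends on $d,\varepsilon,\delta$ or $r$. It does not depend on $t\ge1$ or $\eta\in(0,1]$ until these are fixed at the end of Lemma 5.

### A.1 Proof of Theorem 1

By Banach's theorem, $x=f(x)+\xi$ has a unique solution $\Phi(\xi)$, so $X=\Phi(U)$. For any $y$,

$$\|y-\Phi(\xi)\|_w\le\|y-f(y)-\xi\|_w+\kappa\|y-\Phi(\xi)\|_w.$$

Since $\|\cdot\|_w\le\|\cdot\|\le\Lambda\|\cdot\|_w$, this gives

$$\|y-\Phi(\xi)\|\le\frac{\Lambda}{1-\kappa}\,\|y-f(y)-\xi\|.\tag{4}$$

Lemmas 1–4 use only Conditions 1 and 2. The first controls small boxes uniformly over all shifts of the noise.

**Lemma 1 (Small boxes).** *For every constant $K$ there is a constant $c_0>0$ such that, whenever $1\le|F|\le2q$ and $u,m\in\mathbb R^d$ satisfy $\|u-m\|\le K$,*

$$c_0\eta^{|F|}\le\mathbb E\,g_{F,u}\big(\Phi(U+m)\big)\le c_0^{-1}\eta^{|F|}.$$

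*Proof.* Put $\xi=U+m$ and $Y=\Phi(\xi)$. Let $Y^\circ$ solve $Y^\circ_F=u_F$ and $Y^\circ_j=f_j(Y^\circ)+\xi_j$ for $j\notin F$. This system is again contractive. The vector $\zeta=u_F-f_F(Y^\circ)$ depends only on $\xi_{F^c}$, and $\|\zeta-u_F\|\le B$.

For $j\notin F$ we have $|Y_j-Y_j^\circ|/w_j\le\kappa\|Y-Y^\circ\|_w$. Hence $\|Y-Y^\circ\|_w=\|Y_F-u_F\|_w$. The identity

$$\xi_F-\zeta=(Y_F-u_F)-\big(f_F(Y)-f_F(Y^\circ)\big)$$

now yields

$$\frac{1-\kappa}{\Lambda}\|Y_F-u_F\|\le\|\xi_F-\zeta\|\le2\Lambda\|Y_F-u_F\|.\tag{5}$$

Write $\xi=\xi'+\Lambda^{-1/2}Z$, with independent $\xi'\sim\mathcal N(\mu+m,\Sigma-\Lambda^{-1}I)$ and $Z\sim\mathcal N(0,I)$. Given $\xi'$ and $Z_{F^c}$, the vector $\zeta$ is fixed and $\xi_F\sim\mathcal N(\xi'_F,\Lambda^{-1}I)$. This conditional density is bounded by a constant. By (5),

$$\Pr(\|Y_F-u_F\|\le\eta)\le C\eta^{|F|}.$$

By Markov's inequality, $\|\xi'_F-\mu_F-m_F\|\le2\sqrt{q\Lambda}$ with probability at least $1/2$. On this event, $\|\zeta-\xi'_F\|\le2B+K+2\sqrt{q\Lambda}$. The conditional density is then bounded below by a positive constant within distance one of $\zeta$. By (5),

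$$\Pr(\|Y_F-u_F\|\le\eta/2)\ge\eta^{|F|}/C.$$

Finally, $\frac12\mathbf 1\{\|x_F-u_F\|\le\eta/2\}\le g_{F,u}(x)\le\mathbf 1\{\|x_F-u_F\|\le\eta\}$. ∎

Say that $h$ has *error $\alpha$* if each $\Delta_j=f_j-h_j$ depends only on $\mathrm{pa}(j)$, is bounded by $\alpha$, and is $\alpha$-Lipschitz. For $v\in\mathbb R^d$, write

$$W=v\cdot\Delta,\qquad a(v)=v\cdot\mu+\tfrac t2v^\top\Sigma v,\qquad Y^*=\Phi(U+t\Sigma v).$$

**Lemma 2 (Tilting reveals the error).** *If $h$ has error $\alpha$, then*

$$\Big|\tfrac1t\log\mathbb E\,e^{tv\cdot\hat U}-a(v)\Big|\le\alpha\|v\|_1.\tag{6}$$

*If $1\le|F|\le2q$ and $F\supseteq\mathrm{pa}(j)$ for all $j\in\operatorname{supp}v$, then for every $u$,*

$$\left|\frac1t\log\frac{\mathbb E[e^{tv\cdot\hat U}g_{F,u}(X)]}{\mathbb E\,g_{F,u}(Y^*)}-a(v)-W(u)\right|\le\alpha\|v\|_1\eta.\tag{7}$$

*Proof.* We have $\hat U=U+\Delta(X)$. By (2), for measurable $G\ge0$,

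$$\mathbb E\big[e^{tv\cdot\hat U}G(X)\big]=e^{ta(v)}\,\mathbb E\big[e^{tW(Y^*)}G(Y^*)\big].\tag{8}$$

Taking $G=1$ and using $|W|\le\alpha\|v\|_1$ gives (6). Under the hypothesis on $F$, the function $W$ depends only on $x_F$ and is $\alpha\|v\|_1$-Lipschitz. It is therefore within $\alpha\|v\|_1\eta$ of $W(u)$ on the support of $g_{F,u}$, which gives (7). ∎

**Lemma 3 (Sampling).** *Fix $h$ with error $\alpha$, and fix $v,u,F$ with $1\le|F|\le2q$. Suppose $\alpha$, $\|v\|_1$ and $\|u-t\Sigma v\|$ are bounded by constants. Let $\tau\in(0,1]$, $\delta'\le\frac12$ and $G\in\{1,g_{F,u}\}$. With*

$$n\ge e^{Ct^2}\eta^{-4q}\tau^{-2}\log(1/\delta')$$

*samples, $\log\widehat{\mathbb E}[e^{tv\cdot\hat U}G(X)]$ is within $\tau$ of its population value with probability at least $1-\delta'$. The same $n$ estimates the mean of a $[0,1]$-valued variable within $\tau$, with the same probability.*

*Proof.* Since $\|\Sigma\|\le\Lambda$, inequality (6) applied to $2v$ bounds the second moment by $e^{Ct^2}$. By (8) and Lemma 1, the mean is at least $e^{-Ct}\eta^{2q}$. The median-of-means bound therefore gives relative error at most $\tau/2$, and hence logarithmic error at most $\tau$. The last claim follows directly from the same bound. ∎

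Put $V=1+4s\Lambda^2$.

**Lemma 4 (Locating the shift).** *Suppose $h$ has error $\alpha$, $t\ge14s\Lambda\alpha$, and every $\hat K$ in Step 1 is within $\alpha$ of its population value. Then $\|\hat\Sigma-\Sigma\|\le7\alpha/t$. Moreover, Step 2 is well defined and*

$$\|v\|_1\le V,\qquad c_S=0,\qquad\|c-t\Sigma v\|\le7V\alpha.$$

*Proof.* For all $j,k$, including $j=k$, we have $a(e_j+e_k)-a(e_j)-a(e_k)=t\Sigma_{jk}$. By (6),

$$|\hat\Sigma_{jk}-\Sigma_{jk}|\le(4t\alpha+3\alpha)/t^2\le7\alpha/t.$$

Thus $\hat\Sigma_{SS}-\Sigma_{SS}$ has spectral norm at most $7s\alpha/t\le1/(2\Lambda)$. It follows that $\hat\Sigma_{SS}\succeq I/(2\Lambda)$. Also $\|\hat\Sigma\|\le2\Lambda$, so $\|v_S\|_1\le\sqrt s\cdot2\Lambda\cdot2\Lambda\sqrt s$. The definition of $v$ gives $c_S=0$. Finally, $\|c-t\Sigma v\|\le t\|\hat\Sigma-\Sigma\|\,\|v\|_1$. ∎

Now assume Condition 3. Let $M\ge1$ bound the $\ell_\infty$ operator norms of all $H_\ell^{-1}$. By (3) with $c=0$, we have $|f_{i,S}|\le2^sB$, so

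$$\|\theta\|\le r_0:=\max\{1,2^sBM\}.$$

Call $\vartheta$ *$r$-accurate* if $\operatorname{supp}\vartheta\subseteq\operatorname{supp}\theta$ and $\|\vartheta-\theta\|\le r$. In that case $f^\vartheta$ has error $Lr$, where

$$L=1+2^s\sum_\ell\sum_{\phi\in\mathcal D_\ell}\big(\sup|\phi|+\operatorname{Lip}\phi\big).$$

Set

$$\rho=\frac{1-\kappa}{2\Lambda Lr_0},\qquad Q=M(2^s+2VL),\qquad\beta_\ell=\frac{\rho}{2Q^{\ell-1}}\quad(1\le\ell\le s+1).$$

Take $c_0$ from Lemma 1 with $K=7VLr_0+\max_\ell\max_{y\in\Gamma_\ell}\|y\|$.

**Lemma 5 (One round contracts the error).** *There are constants $t,\eta$ with the following property. Suppose $\vartheta$ is $r$-accurate, and either $(\vartheta,r)=(0,r_0)$ or $r\le\rho r_0$. With batches of size $Cr^{-2}\log(d/\delta)$, with probability at least $1-\delta$, the output $\vartheta^+$ is $\rho r$-accurate and $\|\hat\Sigma-\Sigma\|\le r$.*

*Proof.* For now, let $t\ge t_0:=14s\Lambda Lr_0$ and $\eta\in(0,1]$ be arbitrary. Put $\alpha=Lr$ and $\tau=r/r_0\le r$.

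*Sampling.* A round computes at most $Cd^{O(s^2)}$ averages. Apply Lemma 3 and a union bound to the first batch. On the resulting event, Lemma 4 gives $\|\hat\Sigma-\Sigma\|\le r$, as well as $\|v\|_1\le V$ and $\|u-t\Sigma v\|\le K$ for all $v,u$ used.

Given the first batch, these vectors are fixed and $Y$ is a fixed function of $X$. Lemma 3 therefore applies to the second batch too. Batches of size

$$e^{Ct^2}\eta^{-4q}r^{-2}\log(d/\delta)\tag{9}$$

make all the sampling errors at most $\tau$, with probability at least $1-\delta$. We work on this event.

*Counterfactuals.* Either $h=0$, or $h$ has $\|\cdot\|_w$-Lipschitz constant at most $\kappa+\Lambda L\rho r_0=(1+\kappa)/2$. The initial residual in Step 3 is $\|h(X)-h(X+c)\|\le C$. Hence Step 3 stops within $C\log(2r_0/r)$ iterations. Its output satisfies

$$\|Y-f(Y)-U-t\Sigma v\|\le r+\|\Delta(X)-\Delta(Y)\|+\|c-t\Sigma v\|\le Cr.$$

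By (4), $\|Y-Y^*\|\le Cr$. Since $g_{F,u}$ is $\eta^{-1}$-Lipschitz,

$$|\widehat{\mathbb E}\,g_{F,u}(Y)-\mathbb E\,g_{F,u}(Y^*)|\le Cr/\eta.$$

Lemma 1 gives $\mathbb E\,g_{F,u}(Y^*)\ge c_0\eta^{|F|}$. Taking the maximum with $c_0\eta^{|F|}$ in Step 4 therefore does not increase this error, and both quantities are then at least $c_0\eta^{2q}$. Their logarithms differ by at most $Cr\eta^{-2q-1}$.

*Unknown parents.* Choose a nonempty set $J$ of size at most $q$ that contains $\mathrm{pa}(j)$ for every $j\in S\cup\{i\}$. By (7) and the preceding bounds, every $F\supseteq J$ with $|F|\le2q$ satisfies

$$|T_F(u)-a(v)-W(u)|\le\omega r,\qquad\omega:=C_1\big(\eta+\eta^{-2q-1}/t\big),\tag{10}$$

where $C_1\ge1$ does not depend on $t$ or $\eta$.

The same bound holds for $T(u)$. Choosing $F_1=J$ shows that $T(u)\ge a(v)+W(u)-\omega r$. For each $F_1$, choosing $F_2=J$ shows that $T(u)\le a(v)+W(u)+\omega r$.

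*Coefficients.* Suppose $\omega\le\beta_{s+1}$. We show by downward induction on $\ell$ that the new coefficients of level $\ell$ have error at most $2\beta_\ell r$ and vanish outside $\operatorname{supp}\theta$.

There are no self-loops, so $\Delta_{j,S}=0$ for $j\in S$. As $v_i=1$ and $c_S=0$, identity (3) gives

$$\sum_{A\subseteq S}(-1)^{|S\setminus A|}W(c+y^A)=\Delta_{i,S}(y^S)+\sum_jv_j\sum_{S'\supsetneq S}\Delta_{j,S'}(c+y^S).$$

The constant $a(v)$ cancels in the alternating sum because $S\ne\emptyset$. Using (10) and then the induction hypothesis,

$$\begin{aligned}|D(y)-\Delta_{i,S}(y^S)|&\le2^s\omega r+\sum_j|v_j|\sum_{S'\supsetneq S}\sup|f_{j,S'}-h^+_{j,S'}|\\&\le(2^s+2VL)\,\beta_{\ell+1}r.\end{aligned}$$

For $\ell=s$ the sum over $S'$ is empty, which starts the induction.

The vector $(\Delta_{i,S}(y^S))_{y\in\Gamma_\ell}$ equals $H_\ell(\theta_{i,S}-\vartheta_{i,S})$. Consequently,

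$$\|\vartheta_{i,S}+H_\ell^{-1}D-\theta_{i,S}\|\le Q\beta_{\ell+1}r=\beta_\ell r.$$

Thresholding at $\beta_\ell r$ removes every coefficient whose true value is zero and leaves error at most $2\beta_\ell r$. This completes the induction. Since $2\beta_\ell\le\rho$, the output is $\rho r$-accurate.

*Choice of constants.* Take $\eta=\beta_{s+1}/(2C_1)$ and $t=\max\{t_0,\eta^{-2q-2}\}$. Then $\omega\le\beta_{s+1}$, and (9) becomes $Cr^{-2}\log(d/\delta)$. ∎

*Proof of Theorem 1.* Let $r_k=\rho^kr_0$, and let $k^*$ be the first index with $r_{k^*}\le\varepsilon$. Then $r_{k^*}>\rho\varepsilon$. Run rounds $k=0,\dots,k^*$, allowing round $k$ the failure probability $\delta2^{-(k^*-k+1)}$. These probabilities sum to less than $\delta$. The zero array is $r_0$-accurate, so Lemma 5 gives the three conclusions by induction.

Since $\rho\le\frac12$, the total sample size is at most

$$C\varepsilon^{-2}\sum_{j\ge0}4^{-j}\big(\log(d/\delta)+j+1\big)\le C\varepsilon^{-2}\log(d/\delta).$$

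Each observation is used in one round and costs $Cd^{O(s^2)}\log(1/\varepsilon)$ operations. To retain this bound on the failure event, the algorithm aborts if an operation is undefined or if Step 3 exceeds its iteration bound. ∎

*Proof of Corollary 1.* By (3), $k\in\mathrm{pa}(i)$ exactly when some $\theta_{i,S,\phi}$ with $k\in S$ is nonzero. This gives both claims about the graph. As in Lemma 5, $f^{\hat\theta}$ is a contraction with error $L\varepsilon$. Its counterfactual therefore exists and satisfies the true counterfactual equations up to $2L\varepsilon$. Apply (4) to the system with the coordinates in $I$ held fixed. ∎

### A.2 Proof of Theorem 2

Take $h=0$, which has error $\alpha=\max\{B,\Lambda\}$. Let $t\ge14s\Lambda\alpha$ and $\eta=1/t$. Compute $\hat\Sigma$ as in Step 1. On a second batch, use

$$T_F(u)=\tfrac1t\log\big(\eta^{-|F|}\,\widehat{\mathbb E}[e^{tv\cdot X}g_{F,u}(X)]\big),$$

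and define $T(u)$ by the max–min rule of Step 4.

Suppose $v$ has at most two nonzero entries, and $\|v\|_1$ and $\|u-t\Sigma v\|$ are bounded by constants. Apply Lemma 3 with $\tau=1$, inequality (7), and both bounds of Lemma 1. The max–min argument following (10) then gives

$$|T(u)-a(v)-v\cdot f(u)|\le C_2/t\tag{11}$$

for a constant $C_2$. Let $\mathcal G=\eta\mathbb Z\cap[-R,R]$.

*Additive models.* For $k\ne i$, take $v,c$ from Step 2 with $S=\{k\}$. Lemma 4 verifies the hypotheses of (11) at $u=c+ye_k$ for $y\in\mathcal G$. Since $c_k=0$ and $f_k$ does not depend on $x_k$,

$$v\cdot f(c+ye_k)-v\cdot f(c)=f_{ik}(y).$$

Thus $T(c+ye_k)-T(c)$ estimates $f_{ik}(y)$ within $2C_2/t$. Zero all estimates of absolute value at most $2C_2/t$, so that non-parents contribute nothing. Summing over $k$ estimates $f_i$ on $\mathcal G^d$ within $4sC_2/t$.

*Bow-free models.* Take $v=e_i$. Obtain $c$ from $t\hat\Sigma e_i$ by zeroing the entries of absolute value at most $7\alpha$. By Lemma 4, $\|c-t\Sigma e_i\|\le14\alpha$ and $c_{\mathrm{pa}(i)}=0$. By (11), $T(c+y)-T(c)$ estimates $f_i(c+y)-f_i(c)=f_i(y)$ within $2C_2/t$ for every $y\in\mathcal G^d$.

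In both cases, extend the estimate to $[-R,R]^d$ by rounding to $\mathcal G^d$. This adds at most $\Lambda/t$ to the error.

The statistic $T_F(u)$ depends on $u$ only through $u_F$, so there are at most $C(dt)^{O(s^2)}$ distinct averages. By Lemma 3 and a union bound, $e^{Ct^2}\log(d/\delta)$ observations make all of them accurate. Taking $t=C/\varepsilon$ proves the sample bound. Storing these averages and evaluating the max–min rule on demand gives the time bound. ∎

### A.3 Proof of Theorem 3

We use Fano's inequality in the following form. If $m\ge8$ distributions satisfy $\mathrm{KL}(P_j\|P_0)\le D$, then identifying $j$ with probability $2/3$ requires $N\ge(\log m)/(3D)$. In both parts, $P_0=\mathcal N(0,I)$ and $m\ge\lfloor d/2\rfloor$.

*(a)* Pick $\phi\in\mathcal D_\ell$ for some $\ell$. For each $j>\ell$, let $P_j$ have standard Gaussian noise and the single nonzero mechanism $f_j=3\varepsilon\,\phi(x_1,\dots,x_\ell)$. Conditions 1–3 hold for small $\varepsilon$. An $\varepsilon$-accurate estimate identifies $j$, while

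$$\mathrm{KL}(P_j\|P_0)=\tfrac92\varepsilon^2\,\mathbb E\phi^2\le C\varepsilon^2.$$

*(b)* Put $\gamma=3\varepsilon$ and $b=B/\gamma$, and let $\chi$ clip its argument to $[-b,b]$. Consider

$$X_1=\gamma\chi(X_2)+U_1,\qquad X_2=-\gamma\chi(X_1)+U_2,\qquad U\sim\mathcal N\big(0,(1+\gamma^2)I\big).$$

For small $\varepsilon$, Conditions 1 and 2 hold and $b\ge1$. The map $x\mapsto x-f(x)$ is bi-Lipschitz, so the density is, almost everywhere,

$$p(x)=\frac{1+\gamma^2\chi'(x_1)\chi'(x_2)}{2\pi(1+\gamma^2)}\exp\left(-\frac{(x_1-\gamma\chi(x_2))^2+(x_2+\gamma\chi(x_1))^2}{2(1+\gamma^2)}\right).$$

On $(-b,b)^2$ this equals the standard Gaussian density $p_0$. The complement $O$ of the square therefore has the same mass under both laws, at most $4e^{-b^2/2}$.

Since $p\le1/(2\pi)$, we have $\log(p/p_0)\le\|x\|_2^2/2$. Since $\|X-U\|\le B$, the fourth moment of $X$ is bounded by a constant. Cauchy–Schwarz gives

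$$\mathrm{KL}(p\|p_0)\le\tfrac12\,\mathbb E_p\big[\|X\|_2^2\,\mathbf 1_O\big]\le Ce^{-b^2/4}.$$

Let $P_j$ place this model on the $j$-th of $\lfloor d/2\rfloor$ disjoint pairs, with all other variables independent standard Gaussians. Any two of these models have mechanisms that differ by $3\varepsilon$ at $x=(1,\dots,1)$. An estimate with $\mathcal L\le\varepsilon$ therefore identifies $j$. Fano's inequality gives $N\ge C^{-1}e^{B^2/(36\varepsilon^2)}\log d$, which implies the claim for small $\varepsilon$. ∎

## B Related Work

**Additive noise models.** Peters et al. [16] establish multivariate identifiability on acyclic graphs, and Bühlmann et al. [4] prove high-dimensional consistency for acyclic additive mechanisms. Drton et al. [7] prove generic identifiability for classes of cyclic linear models with equal noise variances. Robins et al. [18] show that faithfulness alone does not give uniformly consistent causal inference. Our uniform guarantees are compatible with that result because they rest on boundedness.

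**Identification from tails.** Using extreme observations to remove selection or endogeneity bias is known in econometrics as identification at infinity [5, 6]. Wang and Miao [21] use extremes to estimate the effects of endogenous exposures under a light-tailed error, and Gnecco et al. [9] recover causal orders from heavy tails. Theorem 2 belongs to this line of work. Theorem 1 keeps the tilt fixed as $N$ grows and removes the remaining bias by iteration, which is what gives the parametric rate.

**Borrowed techniques.** Correcting a statistic by simulating the fitted model is the principle of indirect inference [10]. Recovering interactions through mixed differences is the canonical parameterization of Markov random fields [2], used for learning by Abbeel et al. [1]. The max–min rule adapts the idea of Bresler et al. [3] that a correct neighborhood is stable under further conditioning.
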